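# A PROXIMAL ALGORITHM FOR SPLIT MONOTONE VARIATIONAL INCLUSIONS WITH SEVERAL MULTI-VALUED TERMS AND AN UNBOUNDED LINEAR OPERATOR

Claude

*Autonomous unpublished manuscript*

*We consider consistent split monotone variational inclusions in Hilbert spaces. Each inclusion may contain several multi-valued maximal monotone terms, used through their separate resolvents. The linear operator may be closed, densely defined and unbounded, in which case the projection onto its graph is used. We give single-loop algorithms that converge strongly to the viscosity solution in the original space, provided that both sums are maximal monotone and that a range condition holds. The range condition is automatic for a bounded linear operator, and the result contains the theorem of Zhao, Yao and Yao. If either hypothesis is deleted, no deterministic resolvent method converges to the selected point on all problems. For finite-dimensional semialgebraic data, an explicit parameter choice works without these hypotheses, the selection being made in the closure of the solution set.*

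**Keywords:** split monotone variational inclusion, resolvent, closed linear operator, viscosity method, strong convergence.

**MSC2020:** 47H05, 47J25, 49J40, 65K15.

## 1. Introduction

Throughout, $H_i$ and $K_i$ $(i=1,2)$ are real Hilbert spaces, and $G:\operatorname{dom}G\subset H_1\to H_2$ is a closed, densely defined linear operator. We are given:

- an inverse strongly monotone operator $A_i$ and a monotone Lipschitz operator $E_i$ on $H_i$;
- maximal monotone operators $B_i$ on $H_i$ and $C_i$ on $K_i$;
- a bounded linear operator $L_i:H_i\to K_i$.

Put $M_i=A_i+B_i+E_i+L_i^*C_iL_i$. Our problem is to

$$\text{find } x\in\operatorname{dom}G\ \text{ such that }\ 0\in M_1x\ \text{ and }\ 0\in M_2(Gx).\tag{1}$$

Its solution set is denoted by $\Gamma$. Taking $K_i$ to be a product space accommodates any finite number of multi-valued terms.

Special cases:

(i) If $G$ is bounded and $M_1,M_2$ are normal cones, (1) is the split feasibility problem of Censor and Elfving [8].

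(ii) If $G$ is bounded and $M_i=A_i+B_i$, (1) is Moudafi's problem [14]. With $T_i=J^{B_i}_{\mu_i}(I-\mu_iA_i)$, Zhao, Yao and Yao [22] studied the iteration

$$y^k=x^k+\tau G^*(T_2-I)Gx^k,\qquad x^{k+1}=T_1[\gamma\alpha_kf(x^k)+(I-\alpha_kF)y^k],\tag{2}$$

where $f$ is a contraction and $F$ is strongly positive. For suitable constants, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, they proved strong convergence to the *viscosity solution* $x^*=proj_\Gamma(\gamma f+I-F)x^*$. Later work allows monotone Lipschitz forward terms [12] and, for split variational inequalities, certain non-Lipschitz ones [16]. These results keep $G$ bounded and have one multi-valued term in each inclusion.

A second multi-valued term is usually handled by introducing a multiplier. The strongly convergent methods of [1, 5] then make their selection in an enlarged or transformed space, and this can change the answer. For example, in $\mathbb R^2$ let $B$ be the normal cone to $\mathbb R\times\{0\}$ and let $C(x_1,x_2)=(-x_2,x_1)$. The zeros of $B+C$ are the points $(t,0)$, with multipliers $(0,t)$. The zero nearest to $(1,0)$ has $t=1$, whereas the primal-dual pair nearest to $((1,0),0)$ has $t=1/2$. This discrepancy disappears for paramonotone operators [2]. A similar one arises when an unbounded $G$ is handled by selecting in its graph.

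Selection in the original variable was obtained by Yamada and Yamagishi [20] for convex minimization, in finite dimensions and under boundedness assumptions. Cortild, Marschner and Staudigl [11] treat monotone inclusions in Hilbert spaces by a double loop. They require a bounded domain and quasi-contractive inner maps, and note that they lack a suitable stopping rule when these maps are only nonexpansive [11, Remark 3.2].

We extend the theorem of [22] to problem (1), keeping both its limit and its conditions on $\alpha_k$. The device is to relax the steps in $x$ by a factor $\delta_k\to0$ while the auxiliary variables take full steps. The weight of those variables in the selection then vanishes, and their boundedness is never needed. Theorem 3.1 gives convergence for maximal monotone $M_i$ under a range condition, and in some further cases. Theorem 3.2 shows that neither of these two hypotheses can simply be deleted, whatever deterministic resolvent method is used. No rate of convergence is claimed.

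Several ingredients are borrowed. The basic step is the forward-backward-half-forward operator [7], applied to the primal-dual model of [6]. Regularization with two parameters of different orders appears in [13, 19]. Variable metrics are studied in [10], where they stay uniformly positive, unlike ours. The negative result uses a resisting oracle in the sense of [15]. Related negative results concern one particular regularization net [9], and zero-respecting bilevel methods over a finite horizon [21].

## 2. Preliminaries

An operator $A$ on a real Hilbert space is *$\nu$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y$. An operator $R$ is *demiclosed at $0$* if $z_n\rightharpoonup z$ and $Rz_n\to0$ imply $Rz=0$. We write $J^B_\mu=(I+\mu B)^{-1}$, and $\operatorname{cone}X$ for the set of finite nonnegative combinations of elements of $X$.

We use the following facts from [3]. A maximal monotone operator has nonexpansive resolvents, a closed convex zero set, and a sequentially weak-strong closed graph. It stays maximal when an everywhere defined continuous monotone operator is added. Also, $J^{C^{-1}}_\mu u=u-\mu J^C_{1/\mu}(u/\mu)$.

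**Lemma 2.1** ([18]). *Let $e_k\ge0$ and $e_{k+1}\le(1-t_k)e_k+t_k\sigma_k$, where $t_k\in[0,1]$ and $\sum t_k=\infty$. If $\sigma\ge0$ and $\limsup\sigma_k\le\sigma$, then $\limsup e_k\le\sigma$.*

The cited statement is the case $\sigma=0$. Applying it to $\max\{e_k-\sigma,0\}$ gives the general case.

**Lemma 2.2** ([4, Theorem 2.6.6 and Proposition 2.6.2]). *Let $\varphi,\psi:\mathbb R^d\to[0,\infty)$ be continuous and semialgebraic, with $\varphi^{-1}(0)\subset\psi^{-1}(0)$. Then $\psi(z)^j\le c(1+\|z\|^2)^m\varphi(z)$ for all $z$, for some $c>0$ and integers $j,m\ge1$.*

We now consider one operator $M=A+B+E+L^*CL$, dropping the index $i$. Call $M$ *regular* if either

- $M$ is maximal monotone, or
- $E=0$ and $B,C$ are subdifferentials of proper lower semicontinuous convex functions.

Let $A$ be $\nu$-inverse strongly monotone, let $E$ be $\beta$-Lipschitz, and put $\lambda=\beta+\|L\|$. For $\mu>0$ and $z=(x,u)\in H\times K$, define

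$$\begin{aligned}
p&=J^B_\mu\big(x-\mu(Ax+Ex+L^*u)\big),\qquad q=J^{C^{-1}}_\mu(u+\mu Lx),\\
Rz&=\big(x-p-\mu(Ex-Ep)-\mu L^*(u-q),\ \ u-q+\mu L(x-p)\big).
\end{aligned}\tag{3}$$

The zeros of $M$ are the first coordinates of the points of

$$\mathcal K=\{(x,u):u\in C(Lx),\ -Ax-Ex-L^*u\in Bx\}.$$

Parts (i) and (ii) below are essentially contained in [7]. Part (iii) is what allows unbounded multipliers.

**Lemma 2.3.** *Suppose that $\chi:=1-\mu^2\lambda^2-\mu/(2\nu)>0$.*

*(i) $R$ is Lipschitz and demiclosed at $0$, and $R^{-1}(0)=\mathcal K$ is closed and convex.*

*(ii) $\langle Rz,z-\zeta\rangle\ge(\frac12+\frac\chi8)\|Rz\|^2$ for all $z$ and all $\zeta\in\mathcal K$.*

*(iii) Let $\zeta\in\mathcal K$, and let $z_n=(x_n,u_n)$ be a possibly unbounded sequence with $\langle Rz_n,z_n-\zeta\rangle\to0$. Then*

$$\limsup_{n\to\infty}\langle m,x_n-y\rangle\le0\quad\text{whenever } m\in My.\tag{4}$$

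*If $M$ is regular, every weak subsequential limit of $\{x_n\}$ is a zero of $M$.*

*Proof.* Put $z'=(p,q)$ and $d=z-z'$. The map $(x,u)\mapsto(Ex+L^*u,-Lx)$ is monotone and $\lambda$-Lipschitz. Since $\mu\lambda<1$,

$$\|Rz-d\|\le\mu\lambda\|d\|,\qquad(1-\mu\lambda)\|d\|\le\|Rz\|\le2\|d\|.\tag{5}$$

By the definition of the resolvents, there are $b\in Bp$ and $t\in C^{-1}q$ such that

$$\mu^{-1}Rz=(Ax+b+Ep+L^*q,\ t-Lp).\tag{6}$$

(i) Clearly $R$ is Lipschitz. By (5), $Rz=0$ is equivalent to $z=z'$, that is, to $z\in\mathcal K$. The set $\mathcal K$ is the zero set of the maximal monotone operator

$$\mathbf M(x,u)=(Ax+Bx+Ex+L^*u)\times(C^{-1}u-Lx),$$

so it is closed and convex. By (6), $\mu^{-1}Rz+(Ap-Ax,0)\in\mathbf Mz'$. Demiclosedness follows from this inclusion, (5), and the weak-strong closedness of the graph of $\mathbf M$.

(ii) Let $m=Ay+b_0+Ey+L^*c$, with $b_0\in By$ and $c\in C(Ly)$. From (6),

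$$\begin{aligned}
\mu^{-1}\langle Rz,z'-(y,c)\rangle={}&\langle m,p-y\rangle+\langle Ax-Ay,p-y\rangle+\langle Ep-Ey,p-y\rangle\\
&+\langle b-b_0,p-y\rangle+\langle t-Ly,q-c\rangle.
\end{aligned}\tag{7}$$

The last three terms are nonnegative, and

$$\langle Ax-Ay,p-y\rangle\ge\nu\|Ax-Ay\|^2-\|Ax-Ay\|\|d\|\ge-\frac{\|d\|^2}{4\nu}.\tag{8}$$

Taking $(y,c)=\zeta$ and $m=0$ gives $\langle Rz,z'-\zeta\rangle\ge-\mu\|d\|^2/(4\nu)$. Squaring the first inequality in (5) gives $2\langle Rz,d\rangle\ge\|Rz\|^2+(1-\mu^2\lambda^2)\|d\|^2$. Hence

$$\langle Rz,z-\zeta\rangle\ge\tfrac12\|Rz\|^2+\tfrac\chi2\|d\|^2,$$

and (ii) follows from (5).

(iii) By (ii) and (5), $Rz_n\to0$ and $d_n\to0$. Thus, for every fixed $(y,c)$,

$$\langle Rz_n,z_n'-(y,c)\rangle=\langle Rz_n,z_n-\zeta\rangle+\langle Rz_n,\zeta-(y,c)-d_n\rangle\to0.$$

Now (7) and (8) give (4).

Suppose that $x_n\rightharpoonup\bar x$ along a subsequence. By (4), $\langle m,y-\bar x\rangle\ge0$ on the graph of $M$. If $M$ is maximal, this gives $0\in M\bar x$.

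In the other regular case, write $B=\partial\varphi$ and $C=\partial\psi$, and use (7) with $(y,c)=\zeta$ and $m=0$. Together with (8), it shows that $Ax_n\to Ay$ and that the last two terms of (7) tend to $0$. In particular, $A\bar x=Ay$. The subgradient inequality gives

$$\varphi(p_n)-\langle b_0,p_n\rangle\le\varphi(y)-\langle b_0,y\rangle+\langle b_n-b_0,p_n-y\rangle.$$

Here $y$ minimizes $\varphi-\langle b_0,\cdot\rangle$ and $p_n\rightharpoonup\bar x$. By weak lower semicontinuity, $\bar x$ is also a minimizer, so $b_0\in B\bar x$. By (6), $t_n\rightharpoonup L\bar x$, and the same argument for $\psi$ gives $c\in C(L\bar x)$. Therefore $0=A\bar x+b_0+L^*c\in M\bar x$. □

## 3. Main results

Assume that $\Gamma\ne\emptyset$. Let $\nu_i,\lambda_i,\mathcal K_i$ and $R_i$ be the objects of Section 2 for $M_i$, with parameter $\mu_i$. Write $R_i=(R_i',R_i'')$ for the components in $H_i$ and $K_i$.

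Let $f:H_1\to H_1$ be $\rho_1$-Lipschitz, let $F$ be bounded and linear with $\langle Fx,x\rangle\ge\rho_2\|x\|^2$, and let $\gamma>0$ satisfy $\gamma\rho_1<\rho_2$. Then $D=F-\gamma f$ is Lipschitz and strongly monotone with constant $\eta=\rho_2-\gamma\rho_1$.

By Lemma 2.3(i), $\Gamma$ is convex. Hence there is a unique $x^*\in\overline\Gamma$ such that

$$\langle Dx^*,x-x^*\rangle\ge0\quad\text{for all }x\in\overline\Gamma.\tag{9}$$

Equivalently, $x^*=proj_{\overline\Gamma}(\gamma f+I-F)x^*$.

In both algorithms below, $\alpha_k\in[0,1]$, $\delta_k\in(0,1]$, and the initial points are arbitrary.

**Algorithm 3.1** (bounded $G$). *Fix $\tau>0$. Given $(x^k,u^k,v^k)\in H_1\times K_1\times K_2$, compute*

$$y^k=x^k-\delta_k\tau G^*R_2'(Gx^k,v^k),\qquad v^{k+1}=(1-\alpha_k)[v^k-R_2''(Gx^k,v^k)],$$

*and*

$$\begin{aligned}
z^k&=\gamma\alpha_kf(x^k)+(I-\alpha_kF)y^k,&\tilde u^k&=(1-\alpha_k)u^k,\\
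x^{k+1}&=z^k-\delta_kR_1'(z^k,\tilde u^k),&u^{k+1}&=\tilde u^k-R_1''(z^k,\tilde u^k).
\end{aligned}\tag{10}$$

**Algorithm 3.2** (closed $G$). *Given $(x^k,w^k,u^k,v^k)\in H_1\times H_2\times K_1\times K_2$, let $(\hat x^k,\hat w^k)$ be the projection of $(x^k,w^k)$ onto the graph of $G$. Compute*

$$y^k=x^k+\delta_k(\hat x^k-x^k),\qquad(w^{k+1},v^{k+1})=(I-R_2)\big((1-\alpha_k)(\hat w^k,v^k)\big),$$

*and obtain $x^{k+1},u^{k+1}$ from (10).*

**Theorem 3.1.** *Suppose that:*

*(C1) $\alpha_k\to0$ and $\sum\alpha_k=\infty$;*

*(C2) $0<\mu_i<2\nu_i(1-\mu_i^2\lambda_i^2)$ for $i=1,2$ and, in Algorithm 3.1, $\tau\|G\|^2\le1$;*

*(C3) $\{\delta_k\}$ is nonincreasing, $\alpha_k/\delta_k\to0$ and $\delta_k\to0$. The last requirement may be omitted in Algorithm 3.1 when $K_1=K_2=\{0\}$.*

*Then the sequence $\{x^k\}$ of either algorithm converges strongly to $x^*$ in each of the following cases.*

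*(a) $M_1$ and $M_2$ are regular, and*

$$\operatorname{dom}G^*+\operatorname{cone}(\operatorname{ran}M_2)=H_2.\tag{11}$$

*In this case $\Gamma$ is closed, so $x^*\in\Gamma$.*

*(b) All spaces are finite-dimensional, the graphs of $A_i,B_i,C_i,E_i$ are semialgebraic, and $\alpha_k/\delta_k^m\to0$ for every $m$.*

*(c) The data are arbitrary, and $\delta_k\ge\bar\delta_k$ for all $k$. Here $\{\bar\delta_k\}$ is a certain null sequence satisfying (C3), which depends on the data, the algorithm and its other parameters, but not on the initial points.*

Condition (11) holds if $G$ is bounded or $M_2$ is surjective. The single choice $\alpha_k=1/(k+1)$, $\delta_k=1/\ln(k+3)$ serves both (a) and (b). The sequence in (c) is not explicit.

*Proof.* **Step 1. A common form.** We work in $\mathbf H=H_1\times K$, where $K$ contains the auxiliary variables.

For Algorithm 3.1, take $K=K_1\times K_2$ with squared norm $\|u\|^2+\tau\|v\|^2$, and set

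$$S_1(x,u,v)=(R_1(x,u),0),\qquad S_2(x,u,v)=\big(\tau G^*R_2'(Gx,v),\,0,\,R_2''(Gx,v)\big).$$

For Algorithm 3.2, take $K=H_2\times K_1\times K_2$. Let $S_1$ act by $R_1$ on $(x,u)$ and by $R_2$ on $(w,v)$, and set $S_2(x,w,u,v)=(x-\hat x,w-\hat w,0,0)$.

Let $Z\subset\mathbf H$ be defined by $x\in\operatorname{dom}G$, $(x,u)\in\mathcal K_1$ and $(Gx,v)\in\mathcal K_2$, together with $w=Gx$ for Algorithm 3.2. The first coordinates of $Z$ form $\Gamma$. The maps $S_j$ are Lipschitz and vanish on $Z$. For some $\kappa\in(\frac12,1]$,

$$\langle S_j\mathbf a,\mathbf a-\mathbf s\rangle\ge\kappa\|S_j\mathbf a\|^2\qquad(\mathbf a\in\mathbf H,\ \mathbf s\in Z,\ j=1,2).\tag{12}$$

For $S_1$ this is Lemma 2.3(ii). In Algorithm 3.2, $S_2$ is an orthogonal projection. In Algorithm 3.1, with $\mathbf a=(x,u,v)$ and $\mathbf s=(s,u_s,v_s)$,

$$\langle S_2\mathbf a,\mathbf a-\mathbf s\rangle=\tau\langle R_2(Gx,v),(Gx,v)-(Gs,v_s)\rangle\ge\kappa\tau\|R_2(Gx,v)\|^2\ge\kappa\|S_2\mathbf a\|^2.\tag{13}$$

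Lemma 2.3(i), (13) and the weak closedness of the graph of $G$ also give

$$\mathbf a_n\rightharpoonup\mathbf a,\quad S_1\mathbf a_n\to0,\quad S_2\mathbf a_n\to0\quad\Longrightarrow\quad\mathbf a\in Z.\tag{14}$$

In particular, $Z$ is the set of common zeros of $S_1$ and $S_2$.

Put $\Lambda_k(x,\xi)=(\delta_kx,\xi)$. Both algorithms now read

$$\mathbf y^k=\mathbf x^k-\Lambda_kS_2\mathbf x^k,\qquad\mathbf z^k=\mathbf y^k-\alpha_k\mathbf d^k,\qquad\mathbf x^{k+1}=\mathbf z^k-\Lambda_kS_1\mathbf z^k,$$

where $\mathbf y^k=(y^k,\xi^k)$ and $\mathbf d^k=(Fy^k-\gamma f(x^k),\xi^k)$.

**Step 2. A recursion in a degenerating norm.** Define $\|(x,\xi)\|_k^2=\|x\|^2+\delta_k\|\xi\|^2$, with inner product $\langle\cdot,\cdot\rangle_k$. Fix $\mathbf s=(s,\xi_s)\in Z$, and put $c=2-1/\kappa>0$. Since $\delta_k\le1$, (12) gives

$$\begin{aligned}
\|\mathbf a-\Lambda_kS_j\mathbf a-\mathbf s\|_k^2&\le\|\mathbf a-\mathbf s\|_k^2-2\delta_k\langle S_j\mathbf a,\mathbf a-\mathbf s\rangle+\delta_k\|S_j\mathbf a\|^2\\
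&\le\|\mathbf a-\mathbf s\|_k^2-c\delta_k\langle S_j\mathbf a,\mathbf a-\mathbf s\rangle.
\end{aligned}$$

Introduce the nonnegative numbers

$$e_k=\|\mathbf x^k-\mathbf s\|_k^2,\qquad g_k=\langle S_2\mathbf x^k,\mathbf x^k-\mathbf s\rangle,\qquad h_k=\langle S_1\mathbf z^k,\mathbf z^k-\mathbf s\rangle.$$

Because $\delta_{k+1}\le\delta_k$,

$$\|\mathbf y^k-\mathbf s\|_k^2\le e_k-c\delta_kg_k,\qquad e_{k+1}\le\|\mathbf z^k-\mathbf s\|_k^2-c\delta_kh_k.\tag{15}$$

The first inequality and the Lipschitz continuity of $F$ and $f$ give a constant $N$ with $\|\mathbf d^k\|_k^2\le N(1+e_k)$. By (12), we also have $\|y^k-x^k\|^2\le2\delta_kg_k$.

Let $r=\|s-x^*\|$, and let $\rho_3$ be a Lipschitz constant of $D$. Write $Fy^k-\gamma f(x^k)=Dy^k+\gamma(f(y^k)-f(x^k))$. Strong monotonicity yields

$$\begin{aligned}
\langle Fy^k-\gamma f(x^k),y^k-s\rangle\ge{}&\eta\|y^k-s\|^2-\big(\rho_3r+\gamma\rho_1\|y^k-x^k\|\big)\|y^k-s\|\\
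&+\langle Dx^*,y^k-x^*\rangle-r\|Dx^*\|.
\end{aligned}$$

Also, $2\langle\xi^k,\xi^k-\xi_s\rangle\ge\|\xi^k-\xi_s\|^2-\|\xi_s\|^2$. Set

$$\eta_0=\min\{\eta,1\},\qquad\Omega(r)=2\rho_3^2r^2/\eta+2r\|Dx^*\|.$$

By Young's inequality,

$$2\langle\mathbf d^k,\mathbf y^k-\mathbf s\rangle_k\ge\eta_0\|\mathbf y^k-\mathbf s\|_k^2+2\langle Dx^*,y^k-x^*\rangle-\Omega(r)-\delta_k\|\xi_s\|^2-\frac{4\gamma^2\rho_1^2}{\eta}\delta_kg_k.$$

Expand $\|\mathbf y^k-\alpha_k\mathbf d^k-\mathbf s\|_k^2$, and use this estimate, (15) and $\alpha_k\to0$. For all large $k$ we obtain

$$e_{k+1}\le\big(1-\tfrac12\eta_0\alpha_k\big)e_k+\alpha_k\sigma_k,\tag{16}$$

where, with $\varepsilon_k=\alpha_k/\delta_k$,

$$\sigma_k=-2\langle Dx^*,y^k-x^*\rangle-\frac{c(g_k+h_k)}{2\varepsilon_k}+\Omega(r)+\delta_k\|\xi_s\|^2+N\alpha_k.\tag{17}$$

When $\alpha_k=0$ we set $\sigma_k=0$, and (16) follows directly from (15).

Since $\|y^k-s\|\le\sqrt{e_k}$, there is a constant $N'$ with $\sigma_k\le\eta_0e_k/4+N'$. Thus $e_{k+1}\le\max\{e_k,4N'/\eta_0\}$ for large $k$. Consequently $\{e_k\}$, $\{x^k\}$ and $\{y^k\}$ are bounded, and

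$$\|\mathbf x^k\|+\|\mathbf d^k\|=O(\delta_k^{-1/2}).\tag{18}$$

**Step 3. Reduction to a subsequence.** It suffices to prove that $\limsup\sigma_k\le\Omega(r)$. Indeed, Lemma 2.1 and (16) then give

$$\limsup_{k\to\infty}\|x^k-x^*\|\le r+\sqrt{2\Omega(r)/\eta_0},$$

and $r$ can be made arbitrarily small by the choice of $\mathbf s$.

Suppose instead that $\sigma_k\ge\Omega(r)+\vartheta$ for some $\vartheta>0$ and all $k$ in an infinite set $\mathcal N$. On $\mathcal N$ we have $\alpha_k>0$, and (17) gives

$$g_k+h_k=O(\varepsilon_k),\qquad\varepsilon_k\to0.\tag{19}$$

By (12), $\|S_2\mathbf x^k\|+\|S_1\mathbf z^k\|=O(\sqrt{\varepsilon_k})$. By (18), $\alpha_k\|\mathbf d^k\|=O(\sqrt{\varepsilon_k})$. Since $S_1$ is Lipschitz, it follows that

$$\|\mathbf z^k-\mathbf x^k\|+\|S_1\mathbf x^k\|+\|S_2\mathbf x^k\|=O(\sqrt{\varepsilon_k})\qquad(k\in\mathcal N).\tag{20}$$

Moreover, $y^k-x^k\to0$ on $\mathcal N$, and $\delta_k\|\xi_s\|^2\to0$ by (C3). Hence (17) contradicts the choice of $\mathcal N$ once we prove that

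$$\liminf_{k\in\mathcal N}\langle Dx^*,x^k-x^*\rangle\ge0.\tag{21}$$

**Step 4. Proof of (21).**

*Case (a).* Let $\mathbf a_n,\mathbf b_n\in\mathbf H$ satisfy

$$\mathbf a_n-\mathbf b_n\to0,\qquad\langle S_2\mathbf a_n,\mathbf a_n-\mathbf s\rangle\to0,\qquad\langle S_1\mathbf b_n,\mathbf b_n-\mathbf s\rangle\to0,$$

and suppose that their first coordinates converge weakly to $\bar x$. We claim that $\bar x\in\Gamma$.

For Algorithm 3.1, Lemma 2.3(iii) gives $0\in M_1\bar x$. By the equality in (13) and the weak continuity of $G$, it also gives $0\in M_2(G\bar x)$.

For Algorithm 3.2, write $\mathbf b_n=(x_n,w_n,u_n,v_n)$. The quantity $\langle S_1\mathbf b_n,\mathbf b_n-\mathbf s\rangle$ is a sum of two nonnegative terms. Thus Lemma 2.3(iii) applies to both $(x_n,u_n)$ and $(w_n,v_n)$, and in particular $0\in M_1\bar x$.

Since $S_2\mathbf b_n\to0$, there are $\hat x_n\in\operatorname{dom}G$ with $x_n-\hat x_n\to0$ and $w_n-G\hat x_n\to0$. For $m\in\operatorname{dom}G^*$, the numbers

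$$\langle m,w_n\rangle=\langle G^*m,\hat x_n\rangle+o(1)$$

are bounded. For $m\in\operatorname{ran}M_2$, they are bounded above by (4). By (11), they are bounded above for every $m\in H_2$, so $\{w_n\}$ is bounded by the uniform boundedness principle.

Let $\bar w$ be a weak subsequential limit of $\{w_n\}$. Then $0\in M_2\bar w$ by Lemma 2.3(iii), and $(\bar x,\bar w)$ lies in the graph of $G$. This proves the claim.

By (19) and (20), the claim applies to $\mathbf x^k,\mathbf z^k$ along any subsequence of $\mathcal N$ on which $x^k$ converges weakly. With (9), this proves (21). Applying the claim to sequences $\mathbf a_n=\mathbf b_n\in Z$ shows that $\Gamma$ is closed.

*Case (b).* The maps $S_j$ are semialgebraic by the Tarski–Seidenberg theorem. Apply Lemma 2.2 to $\varphi=\|S_1\cdot\|+\|S_2\cdot\|$ and $\psi=\operatorname{dist}(\cdot,Z)$. By (18) and (20),

$$\operatorname{dist}(x^k,\Gamma)^j\le\operatorname{dist}(\mathbf x^k,Z)^j=O\big(\delta_k^{-m}\sqrt{\alpha_k/\delta_k}\big)\to0\qquad(k\in\mathcal N).$$

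Now (21) follows from (9).

*Case (c).* For each integer $j\ge1$ there is $\theta_j\in(0,1]$ such that, for $\mathbf a=(a,\xi)$,

$$\|\mathbf a\|\le j,\quad\|S_1\mathbf a\|+\|S_2\mathbf a\|\le\theta_j\quad\Longrightarrow\quad\langle Dx^*,a-x^*\rangle\ge-1/j.\tag{22}$$

Otherwise, weak compactness and (14) would give a point of $\Gamma$ violating (9).

Choose $n_1<n_2<\cdots$ with $\alpha_k\le\theta_j^2/j^2$ for $k\ge n_j$. Put $\bar\delta_k=1$ for $k<n_1$, and $\bar\delta_k=1/j$ for $n_j\le k<n_{j+1}$. This null sequence satisfies (C3).

Suppose that $\delta_k\ge\bar\delta_k$. For $k\in\mathcal N\cap[n_j,n_{j+1})$, (18) and (20) give

$$\|\mathbf x^k\|=O(\sqrt j),\qquad\|S_1\mathbf x^k\|+\|S_2\mathbf x^k\|=O(\theta_j/\sqrt j).$$

Thus (22) applies for large $j$, and (21) follows. □

We next show that the dependence on the data in (c) is unavoidable. A *deterministic resolvent method* knows all the data except one maximal monotone operator $B$. At step $k$ it outputs a point $x^k$, chooses a point and a parameter $\mu>0$, and receives the value of $J^B_\mu$ at that point. Its outputs and choices are arbitrary functions of the earlier answers.

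**Theorem 3.2.** *Let $f=0$ and $F=I$, so that $x^*=proj_{\overline\Gamma}(0)$.*

*(i) Let $H_1=H_2=\mathbb R^3$, $G=I$, $M_2=0$ and $M_1=B+N_V$, where $N_V$ is the normal cone to $V=\mathbb R\times\{0\}^2$. For every deterministic resolvent method there is a maximal monotone $B$ such that $\Gamma$ is nonempty and compact, but $x^k\not\to x^*$.*

*(ii) Let $G$ be any unbounded, closed, densely defined operator, and let $M_1=0$ and $M_2=B$. For every deterministic resolvent method there is a maximal monotone $B$ such that $\Gamma\ne\emptyset$, but $\{x^k\}$ does not converge even weakly to $x^*$.*

In (i) condition (11) holds, and in (ii) both $M_i$ are maximal monotone. Both parts rest on the following lemma.

**Lemma 3.1.** *Consider a deterministic procedure which, at step $k$, chooses a number $t_k$, a point $q^k\in\mathbb R^3$ and a symmetric positive definite matrix $P_k$ on the basis of earlier answers, and then receives*

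$$p^k=\operatorname*{argmin}_{p\in\mathbb R^3}\big\{h(p)+\tfrac12\langle P_k(p-q^k),p-q^k\rangle\big\}.$$

*There are a convex function $h:\mathbb R^3\to[0,\infty)$ and $t\in(0,1]$ such that the first coordinates of the zeros of $h$ form $[t,1]$, and $t_k\not\to t$.*

*Proof.* Let $o=(1,0,0)$, $e=(0,0,1)$ and $X=o+\mathbb R_+e$. For $w\in\mathbb R^3$, put $\Delta(w)=[o,w]+\mathbb R_+e$. Fix a dense sequence $\{c_j\}_{j\ge0}$ in $\mathbb R^3\setminus X$.

We answer the questions while building a family $\mathcal L$ of affine functions, initially empty. Each $\ell\in\mathcal L$ will be $1$-Lipschitz, negative on $X$, and strictly decreasing in the direction $e$. The current function is

$$h=\sup\big(\{0\}\cup\{(\ell_+)^2:\ell\in\mathcal L\}\big),\qquad\ell_+=\max\{\ell,0\}.$$

Every answer will lie in $X$ or have a positive value of $h$.

There are two modes, and we start in mode I. In mode II we also keep a closed ball $U\subset\{w:0<w_1<1/4,\ w_3>0\}$, of positive radius, on which every $\ell\in\mathcal L$ is negative.

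*Cutting off a point $q\notin X$.* In mode I, put $\Delta=X$. In mode II, choose $w\in\operatorname{int}U$ outside the affine hull of $X\cup\{q\}$, which has dimension at most two, and put $\Delta=\Delta(w)$. In both cases $q\notin\Delta$. With $\pi=proj_\Delta q$, set

$$\ell_0(x)=\big\langle q-\pi,\ x-\tfrac12(q+\pi)\big\rangle-\vartheta x_3.$$

For $\vartheta>0$, this function is negative on $\Delta$. It is strictly decreasing along $e$, since $\langle q-\pi,e\rangle\le0$. Choose $\vartheta$ so small that $\ell_0$ is positive on the closed ball about $q$ of radius $\operatorname{dist}(q,\Delta)/4$.

Add to $\mathcal L$ a positive multiple of $\ell_0$, small enough to be $1$-Lipschitz and to leave $h$ unchanged at all earlier answers. This is possible because each such answer lies in $X$ or has $h>0$. In mode II, replace $U$ by a ball about $w$, contained in $U$ and of at most half its radius, on which $\ell_0<0$.

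*Step $k$.* First make at most one change of mode.

- In mode I, if $t_k>3/4$, pass to mode II. Take for $U$ a small ball about $(1/8,0,T)$, with $T$ large. This is admissible because $\mathcal L$ is finite and its members decrease strictly along $e$.
- In mode II, if $t_k<1/2$, pass to mode I.

After this decision, $t_k\le3/4$ in mode I and $t_k\ge1/2$ in mode II. Cut off $c_0,\dots,c_k$, and also $q^k$ if $q^k\notin X$. Then answer using the current $h$.

If $h(p^k)=0$, then $0\le h\le\|\cdot-p^k\|^2$. So $h$ has zero gradient at $p^k$, which forces $p^k=q^k$, and hence $p^k\in X$. Thus the new answer has the required property.

*The final function.* Let $h$ be defined by the whole family $\mathcal L$. It is convex, and finite because $h\le\|\cdot-o\|^2$. It dominates the function used at step $k$ and agrees with it at $p^k$. Therefore all answers are correct for this $h$.

Suppose that infinitely many steps are spent in mode I. Then every $c_j$ is cut off with $\Delta=X$, and density gives $h^{-1}(0)=X$. So $t=1$, while $t_k\le3/4$ infinitely often.

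Otherwise the mode is eventually II, and the balls shrink to a point $w$. Every $\ell$ is negative on $\Delta(w)$, so $h$ vanishes there. Let $d=\operatorname{dist}(x,\Delta(w))>0$, and choose $c_j$ with $\|c_j-x\|<d/10$. At a late step, $c_j$ is cut off from some $\Delta(w')$ with $\|w'-w\|<d/10$. Then $\operatorname{dist}(c_j,\Delta(w'))>4d/5$, so the new function is positive at $x$. Hence $h^{-1}(0)=\Delta(w)$ and $t=w_1<1/4$, while $t_k\ge1/2$ eventually. □

*Proof of Theorem 3.2.* (i) Write $\mathbb R^3=\mathbb R\times\mathbb R^2$. For a finite convex function $h$, define $B$ by

$$(a,u)\in B(\xi,b)\iff(a,b)\in\partial h(\xi,u).$$

This is Spingarn's partial inverse [17]. It is maximal monotone because exchanging $u$ and $b$ is a linear bijection preserving the pairing. The zeros of $B+N_V$ are the points $(\xi,0)$ for which $(\xi,u)$ minimizes $h$ for some $u$.

Furthermore, $J^B_\mu(\xi_0,b_0)=(\xi,b_0-\mu u)$, where $(\xi,u)$ minimizes

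$$h(\xi,u)+\frac{|\xi-\xi_0|^2}{2\mu}+\frac\mu2\Big\|u-\frac{b_0}\mu\Big\|^2.$$

The method therefore defines a procedure as in Lemma 3.1, with $t_k$ the first coordinate of $x^k$. For the resulting $h$, we have $\Gamma=[t,1]\times\{0\}^2$, $x^*=(t,0,0)$ and $t_k\not\to t$.

(ii) The subspace $\operatorname{dom}G^*$ is dense and proper. It has infinite codimension: with the graph norm it is a Hilbert space continuously embedded in $H_2$, and an operator range of finite codimension is closed. We can thus choose orthonormal $m_1,m_2,m_3\in H_2$ such that $m_1\in\operatorname{dom}G^*$, $n:=G^*m_1\ne0$, and $m_2,m_3$ are linearly independent modulo $\operatorname{dom}G^*$.

Put $Wy=(\langle m_i,y\rangle)_{i=1}^3$ and $B=\partial(h\circ W)$. Then

$$J^B_\mu y=y+W^*\big(J^{\partial h}_\mu(Wy)-Wy\big).$$

Apply Lemma 3.1 with $t_k=\langle n,x^k\rangle$. For the resulting $h$, the set $\Gamma=\{x\in\operatorname{dom}G:h(WGx)=0\}$ is contained in the slab $\{x:t\le\langle n,x\rangle\le1\}$. We show that it is dense there.

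The subspace

$$Y=\{(x,\langle m_2,Gx\rangle,\langle m_3,Gx\rangle):x\in\operatorname{dom}G\}$$

is dense in $H_1\times\mathbb R^2$. Indeed, if $(z,a,b)\perp Y$, then $am_2+bm_3\in\operatorname{dom}G^*$, so $a=b=0$ and then $z=0$. A dense subspace meets every closed affine subspace of finite codimension in a dense subset. Apply this to $\{x:\langle n,x\rangle=\xi\}\times\{u\}$ for each zero $(\xi,u)$ of $h$. It follows that $\overline\Gamma$ is the whole slab.

Hence $\langle n,x^*\rangle=t$, whereas $\langle n,x^k\rangle\not\to t$. □

We finish with three special cases of Theorem 3.1(a), keeping the assumption $\Gamma\ne\emptyset$.

**Corollary 3.1.** *Let $G$ be bounded and $M_i=A_i+B_i$. Assume (C1), $0<\mu_i<2\nu_i$, $\tau>0$, $\tau\|G\|^2\le1$ and $\gamma\rho_1<\rho_2$. Then iteration (2) converges strongly to $x^*=proj_\Gamma(\gamma f+I-F)x^*$.*

*Proof.* Take $K_i=\{0\}$, $E_i=0$ and $\delta_k=1$. Algorithm 3.1 becomes (2), and each $M_i$ is maximal monotone. □

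This recovers [22, Theorem 3.1].

**Corollary 3.2.** *Let $G$ be bounded and $M_i=B_i+C_i$, where $B_i$, $C_i$ and $B_i+C_i$ are maximal monotone on $H_i$. Take $A_i=E_i=0$, $L_i=I$, $f=0$, $F=I$, $\mu_i\in(0,1)$, and $\tau>0$ with $\tau\|G\|^2\le1$. Under (C1) and (C3), Algorithm 3.1 converges strongly to the element of $\Gamma$ of least norm.*

*Proof.* Here $\lambda_i\le1$ and $\nu_i$ may be taken arbitrarily large, so (C2) holds. □

**Algorithm 3.3.** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. Given $(x^k,w^k)$, let $(\hat x^k,\hat w^k)$ be its projection onto the graph of $G$, and compute*

$$\begin{aligned}
z^k&=(1-\alpha_k)[x^k+\delta_k(\hat x^k-x^k)],\\
x^{k+1}&=z^k+\delta_k(proj_Cz^k-z^k),\qquad w^{k+1}=proj_Q[(1-\alpha_k)\hat w^k].
\end{aligned}$$

**Corollary 3.3.** *Let $G$ be closed and densely defined, let $Q$ be bounded, and suppose that $C\cap G^{-1}(Q)\ne\emptyset$. Under (C1) and (C3), the sequence $\{x^k\}$ of Algorithm 3.3 converges strongly to the element of $C\cap G^{-1}(Q)$ of least $H_1$-norm.*

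*Proof.* This is Algorithm 3.2 with $M_1=N_C$, $M_2=N_Q$, $f=0$ and $F=I$. Since $Q$ is weakly compact, $N_Q$ is surjective, so (11) holds. □
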